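# A short proof of the extended policy gradient theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy methods sample states from the undiscounted stationary distribution, while the gradient of the discounted objective is an average under the discounted one. The extended policy gradient theorem of Che, Vasan and Mahmood (2023) removes this mismatch by averaging $\gamma^t$ over the visits to a state. Its existing proof relies on the ergodic theorem and on an exchange of limit and expectation for which no dominating variable is given. We give a short, self-contained proof that needs neither. The average of $\gamma^t$ can only decrease along a trajectory, so it can serve as the weight in a one-step second-moment computation. The Cauchy–Schwarz inequality then identifies the limit. The proof covers every finite irreducible chain and every initial distribution, and it gives a convergence rate. We also show that finiteness of the state space cannot be dropped.

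## 1 Introduction

The policy gradient theorem (Sutton et al. 1999) weights states by their discounted visitation frequencies. Common on-policy algorithms use undiscounted frequencies instead, which biases their updates (Thomas 2014, Nota and Thomas 2020). Che et al. (2023) repair this *discount-factor mismatch* with a state-dependent factor, the *averaging correction*. Their main result, the *extended policy gradient theorem*, says that this factor restores the true gradient.

The correction is the limit of an expected ratio whose denominator counts the visits to a state. This denominator is the difficulty. A law of large numbers describes it on typical trajectories, but on a trajectory with few visits the ratio can be of the order of the trajectory length. A proof through the ergodic theorem therefore needs a second argument for the rare trajectories.

We handle all trajectories with one inequality, using the monotonicity of the average being studied. The only tools are conditioning on one transition and the Cauchy–Schwarz inequality. The results are stated in Section 4, and Appendices A and B contain the whole proof, including that of the classical policy gradient theorem.

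## 2 Background

### Markov Decision Process

We work in the setting of Che et al. (2023). A Markov decision process (MDP) has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition probabilities $p(y|x,a)$, expected rewards $r(x,a)$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The policy $\pi=\pi_\theta$ is differentiable in $\theta$. The objective and the action values are

$$J(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\Big],\qquad q_{\pi,\gamma}(x,a)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\,\Big|\,S_0=x,A_0=a\Big].$$

Unless stated otherwise, $S_0\sim\rho$ and actions follow $\pi$. Episodic tasks, where the discount vanishes at terminal states, are covered at the end of Appendix B.

The states form a Markov chain with matrix $P(x,y)=\sum_a\pi(a|x)p(y|x,a)$, and we write $Pf(x)=\sum_yP(x,y)f(y)$. The chain is assumed irreducible with positive recurrent states. It may be periodic.

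### Stationary State Distribution

The undiscounted stationary distribution $d_\pi$ is the probability vector with $d_\pi P=d_\pi$. The discounted one is

$$d_{\pi,\gamma}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(S_t=s).$$

For a fixed state $s$, define the mean return time and the mean hitting times by

$$m=\mathbb E\big[\min\{t\ge1:S_t=s\}\mid S_0=s\big],\qquad h(x)=\mathbb E\big[\min\{t\ge0:S_t=s\}\mid S_0=x\big].$$

Positive recurrence means that $m<\infty$. We need one classical fact, proved in Appendix A.

**Lemma 2.1 (First-Step Equation).** *The constant $L=\max_x h(x)$ is finite, $m\,d_\pi(s)=1$, and*

$$1+Ph(x)=h(x)+m\,\mathbf 1[x=s]\qquad\text{for all }x\in\mathcal S. \tag{1}$$

### Policy Gradient Theorem

Let

$$g(x)=\sum_{a\in\mathcal A}\nabla\pi(a|x)\,q_{\pi,\gamma}(x,a).$$

Sutton et al. (1999) show that $\nabla J(\pi)=\mathbb E_{S\sim d_{\pi,\gamma}}[g(S)]$. An uncorrected on-policy method estimates $\mathbb E_{S\sim d_\pi}[g(S)]$ instead.

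## 3 Related Works

The averaging correction, its identification with a distribution ratio, and the statements of Theorem 4.2 and Corollary 4.3 are due to Che et al. (2023). Theirs is the only earlier proof of the theorem that we know. Che et al. (2025) extend the correction to off-policy evaluation and again use the ergodic theorem. Their consistency result concerns a random estimator pooled over many episodes, rather than the expected ratio studied here. Averages over a random number of terms are also studied in simulation, where Glynn and Heidelberger (1990) derive bias expansions for independent replications.

Small visit counts can be controlled by concentration inequalities. Glynn and Ormoneit (2002) prove a Hoeffding inequality for uniformly ergodic chains, and Moulos (2020) proves one for all finite irreducible chains using hitting times. The latter could be used to complete the existing proof. However, this route needs exponential moment estimates, followed by a split into typical and rare trajectories. Our proof needs neither step.

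The tools we use are classical. The identity $m\,d_\pi(s)=1$ is Kac's (1947), and its derivation from Equation 1 follows Kemeny and Snell (1960). Turning such an equation into a martingale is standard, and is also the starting point of Glynn and Ormoneit (2002). Weighting a squared martingale by a decreasing sequence goes back to Hájek and Rényi (1955) and Chow (1960), and random weights appear in the least-squares analysis of Lai and Wei (1982). Our contribution is to take the averaging term itself as the weight, so that its error is bounded in terms of its own expectation.

## 4 Extended Policy Gradient Theorem

We first recall the correction and its existing proof. We then state the results with the idea of the new proof, and finally compare the two arguments.

### An Existing Proof

Fix a state $s$. The number of visits before time $T$, and the average of $\gamma^t$ over those visits, are

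$$N_T=\sum_{t=0}^{T-1}\mathbf 1[S_t=s],\qquad c_T=\frac1{N_T}\sum_{t=0}^{T-1}\gamma^t\,\mathbf 1[S_t=s].$$

Che et al. (2023) leave the case $N_T=0$ unspecified. We set $c_T=1$ there and show that the choice does not matter. The averaging correction is

$$c_\pi(s)=\lim_{T\to\infty}c_{\pi,T}(s),\qquad c_{\pi,T}(s)=(1-\gamma)\,T\,\mathbb E[c_T]. \tag{2}$$

The existing proof obtains $T/N_T\to m$ almost surely from the ergodic theorem (Norris 1998). It then moves the limit in Equation 2 inside the expectation by dominated convergence, without naming a dominating variable. This step needs an argument, since $Tc_T=T$ on a trajectory whose only visit to $s$ before time $T$ is at time zero.

### Our Proposed Proof

Each new visit adds a term $\gamma^t$ that is smaller than all the terms already in the average. Hence, on every trajectory,

$$1=c_0\ge c_1\ge c_2\ge\cdots>0. \tag{3}$$

By Equation 1, the process $T-mN_T$ stays within $L$ of a martingale with bounded increments. Monotonicity lets us carry the weight $c_T$ through the usual computation of its second moment, which gives

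$$\mathbb E\big[c_T\,(T-mN_T)^2\big]\le 2L^2\sum_{t=0}^{T}\mathbb E[c_t]. \tag{4}$$

The error made by replacing $T$ with $mN_T$ in $\mathbb E[Tc_T]$ is $\mathbb E[c_T(T-mN_T)]$, and Cauchy–Schwarz bounds it through Equation 4. This replacement cancels the random denominator and yields the next lemma. The details are in Appendix B.

**Lemma 4.1.** *For every state $s$, the limit in Equation 2 exists, and*

$$c_\pi(s)=m\,d_{\pi,\gamma}(s)=\frac{d_{\pi,\gamma}(s)}{d_\pi(s)},\qquad c_{\pi,T}(s)-c_\pi(s)=O\Big(\sqrt{\tfrac{\log T}{T}}\Big).$$

*The same holds if $c_T$ is given any other value in $[0,1]$ when $N_T=0$.*

Thus the correction converts an average under $d_\pi$ into one under $d_{\pi,\gamma}$, which gives the main theorem.

**Theorem 4.2 (Extended Policy Gradient Theorem).** *In a finite MDP whose chain under $\pi$ is irreducible with positive recurrent states,*

$$\nabla J(\pi)=\mathbb E_{S\sim d_{\pi,\gamma}}\Big[\sum_a\nabla\pi(a|S)\,q_{\pi,\gamma}(S,a)\Big]=\mathbb E_{S\sim d_\pi}\Big[c_\pi(S)\sum_a\nabla\pi(a|S)\,q_{\pi,\gamma}(S,a)\Big].$$

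The result for the older $\gamma^t$ correction follows as well. Given the trajectory, let $K_T(s)$ be uniform among the visit times of $s$ before $T$, and zero if there are none.

**Corollary 4.3.** *Under the same assumptions, with $S\sim d_\pi$ drawn independently,*

$$\nabla J(\pi)=\lim_{T\to\infty}\mathbb E\big[T(1-\gamma)\,\gamma^{K_T(S)}\,g(S)\big].$$

### Relation between Two Proofs

Both proofs use the classical policy gradient theorem and Kac's identity. The existing proof also needs the ergodic theorem, whose standard proof uses the strong Markov property and the strong law of large numbers. It then needs a further integrability argument to be complete. Equation 4 replaces all of this, and it comes from the same first-step equation as Kac's identity.

The missing integrability argument cannot be based on positive recurrence alone. The ergodic theorem holds for countable positive recurrent chains, but Lemma 4.1 fails for them, as shown in Appendix C.

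**Proposition 4.4.** *There is an irreducible, positive recurrent chain on a countable state space, started at a state $s$, such that $\limsup_{T\to\infty}c_{\pi,T}(s)=\infty$ for every $\gamma\in(0,1)$.*

This does not contradict the theorem of Che et al. (2023), who assume a finite state space. It shows that the assumption, which they adopt for simplicity, cannot be removed. In our proof of Lemma 4.1 it enters only through $L<\infty$.

## 5 Conclusion

We proved the extended policy gradient theorem from a first-step equation, the monotonicity of the averaging term and the Cauchy–Schwarz inequality. The argument works directly with expectations at a finite horizon, so it needs no ergodic theorem, concentration inequality or dominated convergence. It also bounds the finite-horizon error of the correction.

## Appendix A: Proof of the First-Step Equation

**Proof of Lemma 2.1.** Conditioning on the first transition gives $1+Ph(x)=h(x)$ for $x\ne s$ and $1+Ph(s)=m$, as identities in $[0,\infty]$. Since $h(s)=0$, this is Equation 1.

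If $h(x)$ is finite, Equation 1 shows that $h(y)$ is finite whenever $P(x,y)>0$. Every state can be reached from $s$, so $h$ is finite on the finite set $\mathcal S$, and $L<\infty$. Averaging Equation 1 under $d_\pi=d_\pi P$ cancels the terms in $h$ and leaves $1=m\,d_\pi(s)$. ∎

## Appendix B: Proof of the Extended Policy Gradient Theorem

**Proof of Lemma 4.1.** We first prove Equation 4. Put

$$D_t=t-mN_t,\qquad Y_t=D_t+h(S_t)-h(S_0).$$

Then $Y_0=0$, and Equation 1 gives

$$Y_{t+1}-Y_t=h(S_{t+1})-Ph(S_t).$$

This increment lies in $[-L,L]$ and has mean zero given $S_0,\dots,S_t$. These states determine $c_t$ and $Y_t$. Using $c_{t+1}\le c_t$ and then expanding the square, we get

$$\mathbb E[c_{t+1}Y_{t+1}^2]\le\mathbb E[c_tY_{t+1}^2]\le\mathbb E[c_tY_t^2]+L^2\,\mathbb E[c_t].$$

Summing over $t<T$ and using $D_T^2\le2Y_T^2+2L^2$ proves Equation 4.

Next, for $T\ge1$, compare the two numbers

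$$\alpha_T=T\,\mathbb E[c_T],\qquad \beta_T=m\,\mathbb E[N_Tc_T]=m\sum_{t=0}^{T-1}\gamma^t\,\mathbb P(S_t=s).$$

Their difference is $\mathbb E[c_TD_T]$, so Cauchy–Schwarz gives $(\alpha_T-\beta_T)^2\le\mathbb E[c_T]\,\mathbb E[c_TD_T^2]$. Hence

$$\big(\sqrt{\alpha_T}-\sqrt{\beta_T}\big)^2\le\frac{(\alpha_T-\beta_T)^2}{\alpha_T}\le\frac{\mathbb E[c_TD_T^2]}{T}\le\frac{2L^2}{T}\sum_{t=0}^{T}\mathbb E[c_t]. \tag{5}$$

The right side is at most $4L^2$ because $c_t\le1$, and $\beta_T\le m/(1-\gamma)$. So $\alpha_T$ is bounded, which means that $\mathbb E[c_T]=O(1/T)$. The right side of Equation 5 is therefore $O(\log T/T)$, and so $\alpha_T-\beta_T=O(\sqrt{\log T/T})$.

Now $(1-\gamma)\alpha_T=c_{\pi,T}(s)$, while $(1-\gamma)\beta_T$ is within $m\gamma^T$ of $m\,d_{\pi,\gamma}(s)$. Since $m=1/d_\pi(s)$, this proves both the limit and the rate.

Finally, $c_TD_T^2=T^2$ when $N_T=0$. A different convention on that event therefore changes $c_{\pi,T}(s)$ by at most $T\,\mathbb P(N_T=0)\le\mathbb E[c_TD_T^2]/T=O(\log T/T)$. ∎

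**Proof of Theorem 4.2.** The first equality follows by the argument of Sutton et al. (1999). Let $r_\pi(x)=\sum_a\pi(a|x)r(x,a)$. The state-value function $v=(I-\gamma P)^{-1}r_\pi$ is differentiable in $\theta$, and

$$v(x)=\sum_a\pi(a|x)\,q_{\pi,\gamma}(x,a),\qquad q_{\pi,\gamma}(x,a)=r(x,a)+\gamma\sum_yp(y|x,a)\,v(y).$$

The product rule gives $\nabla v=g+\gamma P\nabla v$, so $\nabla v=\sum_{t\ge0}\gamma^tP^tg$. Since $J(\pi)=(1-\gamma)\sum_x\rho(x)v(x)$, we obtain

$$\nabla J(\pi)=\sum_sd_{\pi,\gamma}(s)\,g(s)=\sum_sd_\pi(s)\,c_\pi(s)\,g(s),$$

where the last step is Lemma 4.1. ∎

**Proof of Corollary 4.3.** Given the trajectory, $\gamma^{K_T(s)}$ has mean $c_T$. The expectation in the corollary is therefore the finite sum $\sum_sd_\pi(s)\,c_{\pi,T}(s)\,g(s)$. By Lemma 4.1 and Theorem 4.2, it converges to $\nabla J(\pi)$. ∎

**Episodic tasks.** Suppose that a transition from $x$ to $y$ carries a discount $\gamma(x,y)\in[0,\gamma]$. This includes a discount of zero at terminal states. In the definitions and proofs, replace $\gamma^t$ by $\Gamma_t=\prod_{k<t}\gamma(S_k,S_{k+1})$, keeping the normalizing constant $1-\gamma$. In particular, $\gamma^t\,\mathbb P(S_t=s)$ becomes $\mathbb E[\Gamma_t\mathbf 1[S_t=s]]$, and $\mathbb E_{S\sim d_{\pi,\gamma}}$ denotes the sum weighted by $d_{\pi,\gamma}$.

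The sequence $\Gamma_t$ is nonincreasing, is determined by $S_0,\dots,S_t$, and satisfies $0\le\Gamma_t\le\gamma^t$. The proof of Lemma 4.1 therefore applies as written, except that $\alpha_T$ may be zero. In that case $\beta_T=0$ too, and the outer inequality in Equation 5 is trivial. In the proof of Theorem 4.2, replace $\gamma P$ by the matrix with entries $\gamma(x,y)P(x,y)$, whose row sums are at most $\gamma$.

## Appendix C: Counterexample

This appendix is not used in the proof of the theorem.

**Proof of Proposition 4.4.** Take the states $0,1,2,\dots$ and start at $s=0$. Let $T_j=2^{4^j}$ for $j\ge1$. From $x\ge1$, the chain moves to $x-1$. From $0$, it jumps to $T_j-1$ with probability $2^{-j}/T_j$ for each $j$, and otherwise stays at $0$. The chain is irreducible. Its mean return time to $0$ is at most $1+\sum_j2^{-j}=2$, so it is positive recurrent.

Fix $T=T_j$ and $1\le n\le T/4$. Counting time zero as the first visit, the time of the $n$-th visit to $0$ has mean at most $2(n-1)\le T/2$. By Markov's inequality, this visit occurs before time $T$ with probability at least $1/2$. If it does and the chain then jumps to $T-1$, there is no further visit before time $T$. Hence

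$$\mathbb P(N_T=n)\ge\frac{2^{-j-1}}{T}.$$

Since $S_0=0$, we have $c_T\ge1/N_T$. Therefore

$$c_{\pi,T_j}(0)\ge(1-\gamma)\,2^{-j-1}\sum_{n=1}^{T_j/4}\frac1n\ge(1-\gamma)\,2^{-j-1}(4^j-2)\ln2,$$

which tends to infinity with $j$. ∎
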